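# Counting the phase transitions of optimal soft clusterings

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Information Distortion method builds a neural codebook by sorting responses into $N$ soft classes so as to maximize $H(T|Y)+\beta I(X;T)$. We ask how the number of phase transitions of the global optimum grows with $N$ when the data are held fixed. We consider finite sources with strictly positive joint distribution. Every such source has at most $N^C$ transitions, where $C$ depends only on the alphabet sizes. For an open dense set of sources there is an interval of $\beta$ on which the number of transitions has exact order $N$. There, for large $N$, the optimum apportions its classes among the clusters of the Information Bottleneck solution. Our main result is that no single exponent serves for all sources. For every $d$ we construct a source and an interval that contains at least $cN^d$ first order transitions for all large $N$ in one residue class, and no transition at all for $N$ in another. These transitions are governed by Diophantine approximation on a curve. On both kinds of interval, and for large $N$, the Hessian at the optimum is never singular, and each first order transition produces a separate failure of concavity of the information distortion curve.**

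***Index Terms*—Annealing, clustering, Diophantine approximation, information bottleneck, information distortion, phase transitions**

## I. Introduction

An experimenter who summarizes a sensory code by a small dictionary must decide how many entries it may have and how sharply responses are assigned to them. In the Information Distortion method [2] these choices are the number $N$ of classes and an annealing parameter $\beta$. The best dictionary does not depend smoothly on $\beta$. It is reorganized at isolated values, called phase transitions.

Parker, Dimitrov and Gedeon [1], building on [4], studied such changes through the group $S_N$ that relabels the classes. They account for the $N-1$ bifurcations seen in annealing by the length of the chain $S_N\to S_{N-1}\to\dots\to S_1$. They also exhibit numerically a point where the information distortion curve changes convexity. Later work compares the method with the Information Bottleneck [3], [5], [6], and analyzes the bifurcations of the latter [7], [8]. To our knowledge, the transitions of the *global* optimum have not been counted as a function of $N$.

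For the Information Bottleneck this question does not arise. Its optimal value stops depending on $N$ once $N$ exceeds the number of responses [9]; see [10], [11] for sharp bounds. Those bounds use the freedom to give a class any weight. The Information Distortion lacks this freedom. Written as a mixture problem, it gives every class the weight $1/N$, so a cluster gains weight only by gaining whole classes. Rose [12] notes the same dependence on multiplicities in Deterministic Annealing. We show that it turns the optimization into a problem about integers, whose solution can change far more often than $N-1$ times.

Several ideas are borrowed. The mixture formulation is standard [3], [13], and its optimality test is Lindsay's [14]. The approach of averages of a set to its convex hull goes back to Shapley, Folkman and Starr [15]. Our picture for two clusters parallels the chain of bistable springs of Puglisi and Truskinovsky [16]. Lemma 4.1 is in the spirit of Timofte's degree principle [17]. The source in section V-C is modeled on the clique program of Motzkin and Straus [18], and Lemma 5.7 adapts the construction of regular systems in [22].

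Section II states the problem and the results, and section III collects the tools. Section IV describes the symmetry of optimal clusterings. Section V contains the three counts. Section VI draws consequences for annealing and for the information distortion curve.

## II. Analytic Formulation

A *source* is a joint distribution $p(x,y)>0$ of a stimulus $X$ and a response $Y$ on finite alphabets, which we also denote by $X$ and $Y$. We assume $|X|\ge2$ and $K:=|Y|\ge 2$. We write $p_y=p(y)$ and $W_y=p(\cdot|y)$, and use natural logarithms. A *soft clustering* is a conditional probability $q(\nu|y)$ of a class $T=\nu\in\{1,\dots,N\}$. Two classes are *equal* if they have the same vector $q(\nu|\cdot)$. For $\beta>0$ set

$$F(q,\beta)=H(T|Y)+\beta I(X;T),\qquad V_N(\beta)=\max_qF(q,\beta)-\log N. \tag{1}$$

The corresponding Information Bottleneck value, with any number of classes allowed, is

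$$V(\beta)=\max\,\big(\beta I(X;T)-I(Y;T)\big). \tag{2}$$

*Definition 2.1:* A *phase transition* is a value of $\beta$ at which $V_N$ is not real analytic. It is *first order* if $V_N$ is not differentiable there.

The function $V_N$ is convex. Its one-sided derivatives are the least and greatest values of $I(X;T)$ over the maximizers of $F$. A first order transition is thus a jump in the information that the optimal clustering retains.

### A. An Example: Two Responses

Let $K=2$ and $D_{KL}(W_1\|W_2)\ne D_{KL}(W_2\|W_1)$. For large $\beta$ the solution of (2) has two clusters, whose weights $w_1,w_2$ drift with $\beta$. On suitable intervals and for large $N$, the solution of (1) consists of $n_1$ equal classes near the first cluster and $n_2$ near the second, with $n_j\approx Nw_j$. Each time $Nw_1$ passes a half-integer, one class changes sides (Theorem 5.3). So the symmetry $S_{n_1}\times S_{n_2}$, which was suboptimal in the experiments of [1], is here the symmetry of the global optimum.

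### B. Results in this contribution

1) For every source, $N$ and $\beta$, some optimal clustering has at most $C$ distinct classes. There are at most $N^C$ phase transitions. Here $C$ depends only on $|X|$ and $K$ (Theorems 4.2 and 5.1).
2) Suppose that the solution of (2) is nondegenerate on an interval, in the sense of Definition 3.2. Then for large $N$ the optimal clusterings are indexed by integer vectors, and $V-V_N$ is the minimum over these vectors of a positive quadratic expression (Theorem 4.3).
3) An open dense set of sources have an interval on which the number of transitions has exact order $N$ (Theorem 5.3 and Lemma 5.4).
4) For $d=3,7,15,\dots$ there is a source with an interval that contains at least $cN^d$ first order transitions for large $N$ in one residue class, and none for $N$ in another (Theorem 5.5). For instance, one source with 16 stimuli and 68 responses has at least $cN^3$ transitions in an interval for large $N\equiv24 \pmod{48}$, and none there when $48$ divides $N$.

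## III. Mathematical Preliminaries

### A. Notation

Let $\mathcal S$ be the simplex of probability vectors on $X$, whose points we call *decoders*. Let $\Sigma_k$ be the simplex of probability vectors of length $k$. For $r\in\mathcal S$ and $z\in\mathbb R^K_{>0}$ define

$$a_y(r)=\prod_x r_x^{\beta W_y(x)},\qquad L(z)=\sum_yp_y\log z_y,\qquad g_z(r)=\sum_y p_y\frac{a_y(r)}{z_y}.$$

Products and quotients of vectors are componentwise, and a prime denotes $d/d\beta$. A maximum is *nondegenerate* if the Hessian is negative definite on the tangent space of the constraints. Positive constants $c,C$ never depend on $N$ or $\beta$, and may change from line to line.

### B. The Two Optimization Problems

*Lemma 3.1:* We have

$$V=\beta H(X)+\max_{z\in\operatorname{conv}a(\mathcal S)}L(z),\qquad V_N=\beta H(X)+\max_{r_1,\dots,r_N\in\mathcal S}L\Big(\frac1N\sum_\nu a(r_\nu)\Big). \tag{3}$$

The rule $q(\nu|y)=a_y(r_\nu)/\sum_{\nu'}a_y(r_{\nu'})$ is a bijection from the maximizers in the second formula to the maximizers of $F$. It also takes nondegenerate interior local maxima to nondegenerate local maxima. In both cases $r_\nu=p(\cdot|T=\nu)$.

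*Proof:* Consider

$$\beta H(X)+\sum_{y,\nu}p_y\,q(\nu|y)\log\frac{w_\nu a_y(r_\nu)}{q(\nu|y)}.$$

Maximizing over the decoders and over the probability vector $w$ gives $\beta I(X;T)-I(Y;T)$. Maximizing over the decoders with $w_\nu=1/N$ gives $F-\log N$. Maximizing over $q$ gives $\beta H(X)+L(\sum w_\nu a(r_\nu))$, attained only at $q(\nu|y)\propto w_\nu a_y(r_\nu)$. This proves (3).

Now fix $w_\nu=1/N$. At a joint maximum no class is empty. Otherwise its decoder could be moved into the interior at no cost, and the formula for $q$ would make the class nonempty. Hence $r_\nu=p(\cdot|T=\nu)$, which gives the bijection. At an interior joint critical point both diagonal blocks of the Hessian are negative definite. Its two Schur complements are the Hessians of the two reduced problems, so one is negative definite exactly when the other is. □

Since $L$ is strictly concave, the first problem in (3) has a unique solution $z=z(\beta)$. Among the points of $\operatorname{conv}a(\mathcal S)$ it is characterized by $g_z\le1$. We write $g=g_{z(\beta)}$ and $b(r)=a(r)/z(\beta)$, and call the solutions of $g(r)=1$ *contact points*.

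If $z(\beta)=\sum w_ja(r_j)$ with $w\in\Sigma_k$, then $\sum w_jg(r_j)=1$. So every $r_j$ of positive weight is a contact point. Because $g$ vanishes on the boundary of $\mathcal S$, a contact point is a critical point of $g$, and this reads

$$r=\sum_y p_yb_y(r)\,W_y. \tag{4}$$

In particular, contact points lie in the convex hull of the $W_y$.

We shall need one second derivative. Let $\Phi(w,r)=L(\bar z)$ with $\bar z=\sum w_ja(r_j)$. If every $r_j$ is critical for $g_{\bar z}$, then

$$d^2\Phi=-\sum_yp_y\Big(\frac{\delta\bar z_y}{\bar z_y}\Big)^2+\sum_jw_j\,d^2g_{\bar z}(r_j)[\delta r_j,\delta r_j], \tag{5}$$

where $\delta\bar z=\sum_j\big(\delta w_j\,a(r_j)+w_j\,da(r_j)\delta r_j\big)$. Suppose that all $w_j>0$ and the $r_j$ are nondegenerate maxima of $g_{\bar z}$. Then (5) is negative definite in $r$. It is negative definite in $(w,r)$ if the $a(r_j)$ are also linearly independent.

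*Definition 3.2:* A compact interval $J\subset(0,\infty)$ is *regular* if the following hold on a neighborhood of $J$.

1) There are exactly $k$ contact points $r_j(\beta)$. They are analytic in $\beta$ and are nondegenerate maxima of $g$.
2) $z=\sum_j w_ja(r_j)$ for an analytic $w(\beta)\in\Sigma_k$ with positive entries.

The interval is *simple* if, in addition, the $a(r_j)$ are linearly independent.

On a simple interval the $r_j$ and $w_j$ are the decoders and the cluster probabilities of the essentially unique solution of (2).

### C. Two Tools

*Definable* will mean definable in the real field with the exponential and the restricted analytic functions. This structure is o-minimal and has analytic cell decomposition [19]. We use the following standard consequences [19], [20].

- A definable family of sets splits into finitely many definable families whose nonempty members are connected analytic manifolds (cells), of constant dimension in each family. The splitting can be chosen so that a given definable function is analytic on each cell.
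- The members of a definable family have a uniformly bounded number of connected components.
- If $Z$ is a nonempty cell, then $\overline Z\setminus Z$ has smaller dimension than $Z$. So does any definable subset of $Z$ with empty interior in $Z$.

The second tool is the one-variable case of a theorem of Bernik, Kleinbock and Margulis [21, Theorem 1.4].

*Theorem 3.3:* Let $1,f_1,\dots,f_l$ be linearly independent analytic functions on an open interval. There are a compact subinterval $B$ of positive length and $C,\theta>0$ with the following property. Let $0<\delta_1\le1$, $\delta_2>0$, $M\ge1$ and $\delta_1\delta_2M^{l-1}\le1$. Then the set of $\beta\in B$ at which some nonzero $u\in\mathbb Z^l$ satisfies

$$\operatorname{dist}(u\cdot f,\mathbb Z)<\delta_1,\qquad|u\cdot f'|<\delta_2,\qquad|u|_\infty<M$$

has measure at most $C\max\big(\delta_1,(\delta_1\delta_2M^{l-1})^{1/(l+1)}\big)^\theta$.

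## IV. Symmetries

How much of the group $S_N$ does an optimal clustering keep? We first give a bound valid for all sources, and then an exact description on regular intervals.

### A. The Number of Distinct Classes

Carathéodory's theorem does not apply to the second problem in (3), because the weights are fixed. The next lemma replaces it.

*Lemma 4.1:* Let $\{A_s\}$ be a definable family of compact subsets of $\mathbb R^K$. There is a $C$ such that, for all $s$ and $N$, every sum of $N$ points of $A_s$ equals a sum of $N$ points of $A_s$ with at most $C$ distinct values.

*Proof:* We use induction on $l=\max_s\dim A_s$. If $l=0$, the sets $A_s$ have bounded cardinality.

Let $l\ge1$. Split the family into cells and treat the summands in each cell $Z=Z_s$ separately. If $\dim Z<l$, apply the induction hypothesis to the family $\{\overline{Z_s}\}$.

Suppose $\dim Z=l$. Some coordinate $x_i$ is nonconstant on $Z$, so the $K+2$ functions $1,x_i,\dots,x_i^{K+1}$ are linearly independent on $Z$. One of them, $\phi$, is therefore not the restriction of an affine function. Replace the summands in $Z$ by a tuple in $\overline Z$, of the same length and sum, that maximizes the sum of the values of $\phi$.

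Hold fixed the members of this tuple that lie in $\overline Z\setminus Z$, and vary the others in $Z$. Their sum moves parallel to the linear space $Z_0$ spanned by $Z-Z$. By the Lagrange multiplier rule there is a nonzero $(\lambda_0,\lambda)\in\mathbb R\times Z_0$ such that each of them is a critical point on $Z$ of

$$\psi(x)=\lambda_0\phi(x)+\lambda\cdot x.$$

The choices of $\phi$ and $Z_0$ make $\psi$ nonconstant on $Z$. Since $Z$ is connected and analytic, the critical set of $\psi|_Z$ has empty interior.

The whole tuple thus lies in the closure of $(\overline Z\setminus Z)\cup\operatorname{Crit}(\psi|_Z)$, a compact subset of $A_s$ of dimension less than $l$. These sets form a definable family, indexed by $s$ and by the polynomials of degree at most $K+1$ that are nonconstant on $Z_s$. The induction hypothesis applies to this family. □

Applying the lemma to the sets $a(\mathcal S)$, indexed by $\beta$ and the $W_y$, and using Lemma 3.1, we obtain the following.

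*Theorem 4.2:* There is a $C=C(|X|,K)$ such that, for every source, $\beta$ and $N$, some maximizer of $F$ has at most $C$ distinct classes. Its isotropy group contains a copy of $S_{\lceil N/C\rceil}$.

### B. Isotropy Groups on a Regular Interval

Let $J$ be regular. For $\mu\in\Sigma_k$ define the *imbalance*

$$e(\mu,\beta)=\sum_j\mu_jb(r_j)-\mathbf 1=\sum_j\big(\mu_j-w_j(\beta)\big)\,b(r_j).$$

An *apportionment* is a vector $n$ of $k$ nonnegative integers with sum $N$. We write $e_n(\beta)=e(n/N,\beta)$.

*Theorem 4.3:* Let $J$ be regular. There are $\delta>0$ and a positive definite matrix $Q(\mu,\beta)$, analytic on a neighborhood of

$$\Omega=\{(\mu,\beta)\in\Sigma_k\times J:|e(\mu,\beta)|\le\delta\},$$

with the following properties. Put $\mathcal E=e^TQe$ and $\mathcal E_n(\beta)=\mathcal E(n/N,\beta)$.

1) If $(n/N,\beta)\in\Omega$, then $F$ has a nondegenerate local maximum $q_n(\beta)$, analytic in $\beta$. It has isotropy group $S_{n_1}\times\dots\times S_{n_k}$ and value $\log N+V-\mathcal E_n$.
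2) For large $N$ and all $\beta\in J$, every global maximizer is a relabeling of some $q_n(\beta)$ with $|e_n(\beta)|\le C/N$. Hence

$$E_N:=V-V_N=\min_{n:\,|e_n|\le\delta}\mathcal E_n\le C/N^2 .$$

*Proof:* For decoders $\tilde r_1,\dots,\tilde r_N$ let $v=\frac1N\sum b(\tilde r_\nu)$. Since $g=\sum p_yb_y$, their value in (3) falls short of $V$ by

$$-\sum_yp_y\log v_y=\Lambda(v)+\frac1N\sum_\nu\big(1-g(\tilde r_\nu)\big), \tag{6}$$

where $\Lambda(v)=\sum_yp_y(v_y-1-\log v_y)$. Both terms are nonnegative. Interior decoders are stationary exactly when each of them is a critical point of $g_{vz}$.

For $v$ near $\mathbf 1$, the function $g_{vz}$ has exactly one critical point $\rho_j(v,\beta)$ in a small ball of fixed radius about $r_j$. It is a nondegenerate maximum and is analytic in $(v,\beta)$. Treat $e$ for the moment as an independent variable, and consider the equation

$$v=\mathbf 1+e+\sum_j\mu_j\big(b(\rho_j(v,\beta))-b(r_j)\big). \tag{7}$$

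At $e=0$ it has the solution $v=\mathbf 1$ for every $(\mu,\beta)$. Put $P=\operatorname{diag}(p_y)$ and

$$\Theta=\sum_j\mu_j\,db(r_j)\big(-d^2g(r_j)\big)^{-1}db(r_j)^T,$$

which is positive semidefinite. To first order in $\xi=v-\mathbf 1$ we have $\rho_j-r_j=(d^2g(r_j))^{-1}db(r_j)^TP\xi$. So (7) linearizes to $(I_K+\Theta P)\xi=e$, and $I_K+\Theta P=(P^{-1}+\Theta)P$ is invertible. As $\Sigma_k\times J$ is compact, (7) has a unique solution $v(e,\mu,\beta)$ near $\mathbf 1$ for all small $e$, and this solution is analytic.

At this solution,

$$\Lambda(v)+\sum_j\mu_j\big(1-g(\rho_j)\big)=\tfrac12\xi^T(P+P\Theta P)\xi+O(|e|^3)=\tfrac12e^T(P^{-1}+\Theta)^{-1}e+O(|e|^3).$$

By Taylor's formula with integral remainder, the left side equals $e^TQe$ with $Q$ analytic, and $Q$ is positive definite for small $e$. Now substitute $e=e(\mu,\beta)$, so that (7) becomes $v=\sum\mu_jb(\rho_j)$. For $\mu=n/N$, place $n_j$ decoders at $\rho_j$. They are stationary, and (5) shows that they form a nondegenerate local maximum. Lemma 3.1 and (6) give part 1.

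For part 2, round $Nw$ to an apportionment $n$ and place $n_j$ decoders at $r_j$. The shortfall (6) is then at most $C/N^2$. So at a global maximum

$$|v-\mathbf 1|\le C/N\qquad\text{and}\qquad 1-g(\tilde r_\nu)\le C/N\quad\text{for every }\nu.$$

By compactness, for large $N$ each $\tilde r_\nu$ lies in one of the small balls. Stationarity forces $\tilde r_\nu=\rho_j(v,\beta)$. Let $n_j$ count the decoders in the $j$th ball. Then $v$ solves (7) with $\mu=n/N$ and $e=e_n$, and $|e_n|\le C|v-\mathbf 1|$. Uniqueness in (7) finishes the proof. □

We call $n$ *active* at $\beta$ if $q_n(\beta)$ is a global maximizer. A slightly enlarged regular interval is still regular, so these conclusions also hold just beyond the endpoints of $J$.

## V. Phase Transitions

### A. A Bound for All Sources

*Theorem 5.1:* There is a $C=C(|X|,K)$ such that every source has at most $N^C$ phase transitions in $(0,\infty)$, for every $N\ge2$.

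*Proof:* Let $k$ be the constant of Theorem 4.2, and put $\Psi(\mu,\beta)=\max_r\Phi(\mu,r)$ for $\mu\in\Sigma_k$. Then $V_N-\beta H(X)$ is the maximum of $\Psi(\mu,\cdot)$ over the at most $(N+1)^k$ points $\mu$ for which $N\mu$ is integral. A transition is either a point where one of these functions is not analytic, or an isolated zero of the difference of two of them. The function $\Psi$ is definable jointly in $\mu$, $\beta$ and the source. Each function and each difference therefore contributes a number of points that is bounded in terms of $|X|$ and $K$. □

### B. Generic Sources

Both of our lower bounds rest on one observation. The gap $E_N$ is small, while its analytic pieces are convex, so it must have many corners.

*Lemma 5.2:* Let $J$ be regular and $N$ large. Then $E_N$ is piecewise analytic on $J$, and on each piece it equals $\mathcal E_n$ for an active $n$. Moreover

$$\mathcal E_n''\ge c|e_n'|^2-C|e_n|\qquad\text{whenever }|e_n|\le\delta. \tag{8}$$

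Suppose that a subinterval has no first order transition in its interior, and that on it $\mathcal E_n''\ge\kappa$ whenever $n$ is active. Then $E_N-\kappa\beta^2/2$ is convex on that subinterval.

*Proof:* By Theorem 4.3, $E_N$ is locally a minimum of finitely many analytic functions. Differentiating $e^TQe$ twice gives $2e'^TQe'+O(|e|)$, uniformly on $\Omega$, which is (8). Since $V$ is analytic, the corners of $E_N$ are exactly the first order transitions. A piecewise analytic $C^1$ function with nonnegative second derivative on each piece is convex. □

*Theorem 5.3:* Let $J$ be simple, and suppose that $w'\ne0$ throughout $J$. For large $N$ the following hold.

1) Every active apportionment satisfies $|n-Nw(\beta)|\le C$.
2) $J$ contains at most $CN$ transitions, and every subinterval of length $C/N$ contains a first order transition.
3) If $k=2$, then every transition in $J$ is first order and moves one class between the two groups. Their number is $N|w_1(\max J)-w_1(\min J)|+O(1)$.

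*Proof:* The vectors $b(r_j)$ are independent, so $|e_n|$ is comparable to $|n/N-w|$. Part 1 follows from Theorem 4.3.

For active $n$ we then have $e_n'=-\sum_jw_j'\,b(r_j)+O(1/N)$. Hence (8) gives $\mathcal E_n''\ge\kappa$ for a fixed $\kappa>0$. On a subinterval of length $\ell$ without first order transitions, Lemma 5.2 shows that the second difference of $E_N$ at the endpoints and the midpoint is at least $\kappa\ell^2/4$. Since $0\le E_N\le C/N^2$, we get $\ell\le C/N$.

For the upper bound, take a subinterval of length $1/N$. By part 1, only a bounded number of apportionments are active somewhere in it, and their functions $\mathcal E_n$ are defined throughout it. Each transition is an isolated zero of a difference of two of them. Such a difference has a uniformly bounded number of isolated zeros, because $\mathcal E|_\Omega$ is definable. This proves part 2.

If $k=2$, then $\mathcal E=\tilde Q(\mu,\beta)(\mu_1-w_1)^2$ with $\tilde Q>0$ analytic. Let $n^+=n+(1,-1)$. When $n_1-Nw_1$ is bounded,

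$$N^2(\mathcal E_{n^+}-\mathcal E_n)=\tilde Q(w,\beta)\big(2(n_1-Nw_1)+1\big)+O(1/N),$$

and the derivative of the left side is $-2N\tilde Q(w,\beta)w_1'+O(1)$. So the active $n_1$ is the integer nearest to $Nw_1$, except within $O(1/N)$ of a half-integer. Each passage of $Nw_1$ through a half-integer produces exactly one switch, at a simple zero of the difference. □

We now show that the hypotheses of this theorem are commonly met.

*Lemma 5.4:* Suppose that the minimum of $D_{KL}(W_y\|W_{y'})$ over ordered pairs $y\neq y'$ is attained only once. Then there is a $\beta_0$ such that every compact interval in $(\beta_0,\infty)$ is simple with $k=K$, and $w'$ has only isolated zeros there. The hypothesis holds on an open set of sources of full measure.

*Proof:* The hypothesis implies that the $W_y$ are distinct. Write

$$g(r)=\sum_yc_y\,e^{-\beta D_{KL}(W_y\|r)},\qquad c_y=p_ya_y(W_y)/z_y.$$

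From $z_y\le a_y(W_y)$ and $g(W_y)\le1$ we get $p_y\le c_y\le1$. Each contact point therefore lies in one of the convex sets

$$U_y=\{r:D_{KL}(W_y\|r)\le\beta^{-1}\log K\},$$

which shrink to the points $W_y$ as $\beta\to\infty$.

On $U_y$ the $y$th term of $g$ is at least $p_y/K$. The other terms and their first two derivatives are exponentially small in $\beta$. Hence $\beta^{-1}\log g+D_{KL}(W_y\|\cdot)$ has exponentially small Hessian there, and $\log g$ has negative definite Hessian. So $U_y$ contains at most one contact point, and such a point is nondegenerate.

We have $z_y\ge p_ya_y(W_y)$, while $a_y/a_y(W_y)$ is exponentially small on the other sets $U_{y'}$. So $U_y$ does contain a contact point $r_y$, and it has positive weight. The matrix with entries $a_y(r_j)/a_y(W_y)$ has diagonal entries at least $1/K$ and exponentially small off-diagonal entries, so it is invertible. Thus $(w,r)$ is, up to order, the unique maximizer of $\Phi$ with $K$ points, and it is nondegenerate by (5). It is therefore analytic in $\beta$.

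Put $q(j|y)=w_ja_y(r_j)/z_y$. The equation $g(r_j)=1$ gives

$$w_j-p_j=\sum_{y\ne j}p_y\,q(j|y)-p_j\sum_{i\ne j}q(i|j).$$

All terms on the right are exponentially small, so $w_j\to p_j$. Consequently $q(j|y)=\exp\big(-\beta(D_{KL}(W_y\|W_j)+o(1))\big)$ for $j\neq y$. If $(y,j)$ is the minimizing pair, its term dominates, and $w_j>p_j$ for large $\beta$. Hence the analytic function $w$ is not constant.

Finally, the hypothesis is an open condition, and it can fail only on finitely many proper analytic subsets. □

### C. Sources with Symmetry

On a simple interval the imbalance is small only if $n/N$ is close to $w$. A symmetry of the source can force the vectors $b(r_j)$ to be linearly dependent. Many apportionments then compete, and the winner is decided by approximate integer relations.

*Theorem 5.5:* Let $m\ge4$ be a power of $2$, and put $d=m-1$ and $h=m(m-1)$. There are a source with $h+4$ stimuli and $4m^2+4$ responses, a regular interval $J$, and $c>0$ such that the following hold.

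1) If $4h$ divides $N$, then $V_N=V$ on $J$, and $J$ contains no phase transition.
2) If $N\equiv2h\pmod{4h}$ and $N$ is large, then $J$ contains at least $cN^d$ first order transitions. It also contains at least $cN^d$ points at which $V_N=V$.

*1) The source:* Let $\Gamma$ be the group of invertible affine maps of the field $\mathbb F_m$. It has order $h$. Exactly one of its elements takes a given ordered pair of distinct points to another such pair. Exactly $m-1$ of its elements, an odd number, take a given point to another.

The stimuli form a disjoint union $X=X_1\sqcup X_2\sqcup X_3$, where $X_1=\Gamma$ and $X_2,X_3$ are copies of $\{\pm1\}$. A *triangle* consists of one stimulus from each part. We identify the triangles with the elements $\tau=(\sigma,t,t')$ of the group $G=\Gamma\times\{\pm1\}^2$, which acts on the three parts by left multiplication.

Fix distinct positive numbers $\omega(i)$, $i\in\mathbb F_m$, with sum $1/(3(m-1))$. Let $\eta,\epsilon>0$ be small. There are two kinds of responses.

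- An *edge* is a pair $y=\{x,x'\}$ with $x\in X_i$, $x'\in X_j$ and $i<j$. It has
$$p_y=\frac{1-\epsilon}{3|X_i||X_j|},\qquad W_y=\frac{1-\eta}{2}(\delta_x+\delta_{x'})+\frac{\eta}{|X|}\mathbf 1.$$
- A *probe* is a triple $y=(j,s,s')\in\mathbb F_m\times\{\pm1\}^2$, with $p_y=\epsilon/(4m)$. On $X_1$ we set $W_y(\sigma)=\omega(\sigma^{-1}j)$. On $X_2$ we give mass $2/9$ to $s$ and $1/9$ to $-s$. We do the same on $X_3$ with $s'$.

There are $4h+4$ edges and $4m$ probes. The source is invariant under $G$, which acts on probes by $\tau(j,s,s')=(\sigma j,ts,t's')$.

*Lemma 5.6:* One can choose $J$, $\eta$ and $\epsilon$ so that the following hold.

1) $J$ is regular. The contact points are $4h$ distinct points $r_\tau=\tau r_*$, $\tau\in G$, with equal weights.
2) For an edge $y$ between $X_i$ and $X_j$, the number $b_y(r_\tau)$ depends only on $y$ and on the edge of $\tau$ between these parts. The resulting square matrix $B^{ij}(\beta)$ is invertible for $\beta\in J$.
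3) The $m$ analytic functions
$$\alpha_i(\beta)=\sum_{s,s'}ss'\,b_{(i,s,s')}(r_*),\qquad i\in\mathbb F_m,$$
are linearly independent on $J$.

*Proof:* On $\Sigma_3$ the function $\sum_{i<j}(t_it_j)^\gamma$ has a unique, nondegenerate maximum at the center when $\gamma=1$. By continuity the same holds for $1\le\gamma\le\gamma_0$, with some $\gamma_0>1$. Take any compact $J\subset(2,2\gamma_0)$ of positive length, and put $\gamma=\beta(1-\eta)/2$. All limits below are uniform for $\beta$ in a neighborhood of $J$. For an edge,

$$a_y(r)=(r_xr_{x'})^\gamma\,\Pi(r),\qquad \Pi(r)=\prod_{x\in X}r_x^{\beta\eta/|X|}.$$

*Step 1: $\epsilon=\eta=0$.* Only the edges count, and $\Pi=1$. Average $a$ over the uniform distributions on the triangles. The result is $z^0_y=9^{-\gamma}/(|X_i||X_j|)$, and

$$g_{z^0}(r)=\frac{9^\gamma}3\sum_{i<j}f_if_j,\qquad f_i=\sum_{x\in X_i}r_x^\gamma.$$

Since $\gamma>1$, we have $f_i\le r(X_i)^\gamma$, with equality only if $r$ charges at most one point of $X_i$. So $g_{z^0}\le1$, with equality exactly at the uniform distributions on triangles. Thus $z^0$ is optimal.

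*Step 2: $\epsilon=0$ and $\eta$ small.* By (4), the contact points satisfy $r_x\ge\eta/|X|$ for all $x$. On this set $\Pi\to1$ uniformly as $\eta\to0$. Hence $z\to z^0$, and every contact point approaches the uniform distribution on some triangle $\tau$.

For $x\notin\tau$, equation (4) gives $r_x=\eta/|X|+O(r_x^\gamma)$. Thus $r_x\sim\eta/|X|$. For any fixed $\delta_0>0$ and small $\eta$, the contact point therefore lies in the convex set

$$\big\{r:\ |r_x-\tfrac13|\le\delta_0\ \text{ for }x\in\tau,\quad \eta\le|X|r_x\le2\eta\ \text{ for }x\notin\tau\big\}.$$

We claim that $\log g$ has negative definite Hessian on this set. Split a tangent vector as $(\xi,\zeta)$, with $\xi$ indexed by $\tau$, and consider the Hessian of $\log(g/\Pi)$. For small $\delta_0$, its $\xi\xi$ block is bounded, and by the choice of $\gamma_0$ it is uniformly negative definite on $\sum\xi_x=0$. Its mixed block is bounded. Its $\zeta\zeta$ block is $O(1+\eta^{\gamma-2})=o(1/\eta)$. Because $\sum\xi_x=-\sum\zeta_x$, the quadratic form is at most $-c|\xi|^2+o(1/\eta)|\zeta|^2$. The Hessian of $\log\Pi$ adds at most $-c|\zeta|^2/\eta$. This proves the claim.

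So each of these sets contains at most one contact point, and it is nondegenerate. By symmetry each contains exactly one, which we call $r_\tau$. Let $r_*$ be the one for the identity of $G$.

With $\epsilon=0$ the source is invariant under all permutations of $X_1$. So $r_*$ takes a single value on $X_1\setminus\{\mathrm{id}\}$. Let $\ell(\beta)$ be the logarithm of the ratio of $r_*(\mathrm{id})$ to this value. Then $\ell=\log(1/\eta)+O(1)$. For small $\eta$, the continuous function $\beta\ell(\beta)$ is therefore not constant on $J$. We fix such an $\eta$.

*Step 3: $\epsilon$ small.* All contact points lie in the convex hull of the $W_y$, a compact subset of the interior of $\mathcal S$ that does not depend on $\epsilon$. There every $a_y$ is bounded away from $0$. So as $\epsilon\to0$, the edge coordinates of $z$ converge to those of Step 2, and $g$ converges in $C^2$ near that set.

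Hence $g$ has one nondegenerate local maximum near each old contact point, and all contact points are among these maxima. The group $G$ permutes them transitively, so all of them are contact points. The unique optimum $z$ is $G$-invariant, and so it is the average of the $a(r_\tau)$. The $r_\tau$ depend continuously on $\beta$. By (5) they form a nondegenerate maximum of $\Phi$ for fixed equal weights, so they are analytic. This proves part 1.

Two triangles with the same edge between $X_i$ and $X_j$ differ by an element of the remaining factor of $G$, and that factor fixes all edges between these parts. So $B^{ij}$ is well defined. For small $\eta$ and $\epsilon$ it is close to $|X_i||X_j|$ times the identity. This proves part 2.

For part 3, note that $z_y$ is the same for all probes. In the limit $\epsilon\to0$, the $X_1$ factor of $a_{(i,s,s')}(r_*)$ is $e^{\omega(i)\beta\ell(\beta)}$ times a positive quantity independent of $i$. The $X_2$ factor is $(r_*(s)^2r_*(-s))^{\beta/9}$, which is larger for $s=1$ than for $s=-1$. The same holds for $X_3$. Thus

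$$\lim_{\epsilon\to0}\alpha_i(\beta)=A(\beta)\,e^{\omega(i)\beta\ell(\beta)},\qquad A(\beta)>0.$$

The $\omega(i)$ are distinct and $\beta\ell(\beta)$ ranges over an interval, so these limits are linearly independent. Some $m\times m$ determinant of their values is nonzero, and it stays nonzero for small $\epsilon$. □

*2) The imbalance:* Let $N=2hN_0$ with $N_0$ odd. An apportionment is now an array $n(\sigma,t,t')$. Call it *balanced* if its three two-dimensional marginals are uniform.

The coordinates of $e_n$ on the edges between $X_i$ and $X_j$ are obtained by applying $B^{ij}$ to the deviation of the corresponding marginal of $n/N$ from uniformity. This deviation has entries in $(4hN)^{-1}\mathbb Z$. Therefore

$$|e_n|\ge c/N\quad\text{unless }n\text{ is balanced}. \tag{9}$$

For balanced $n$ the edge coordinates vanish. The balanced arrays are exactly

$$n(\sigma,t,t')=\tfrac12\big(N_0+tt'\chi(\sigma)\big),\qquad \chi(\sigma)\text{ odd},\quad|\chi(\sigma)|\le N_0,\quad\sum_\sigma\chi(\sigma)=0.$$

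Using $b_y(r_\tau)=b_{\tau^{-1}y}(r_*)$, we find that their probe coordinates are

$$(e_n)_{(j,s,s')}=\frac{ss'}{2N}\,u^j\cdot\alpha(\beta),\qquad u^j_i=\sum_{\sigma:\ \sigma i=j}\chi(\sigma). \tag{10}$$

Each $u^j_i$ is a sum of an odd number of odd numbers. So $u^j$ has odd entries with sum zero, and $|u^j|_\infty\le N$. In particular $u^j\ne0$.

Conversely, let $u\in\mathbb Z^{\mathbb F_m}$ have odd entries with sum zero, and let $|u|_\infty\le N_0$. Put $\chi(\sigma)=u_{\sigma^{-1}0}$. This defines a balanced array with $u^0=(m-1)u$. For $j\ne0$, sharp double transitivity gives $u^j_i=\sum_{i'\ne i}u_{i'}=-u_i$. So for this array

$$e_n(\beta)=0\quad\text{whenever}\quad u\cdot\alpha(\beta)=0. \tag{11}$$

The clustering problem has thus become a search for small values of $u\cdot\alpha(\beta)$ over odd vectors $u$.

*3) Integer relations along a curve:*

*Lemma 5.7:* Let $d\ge3$ and $0<\lambda\le1$. Let $\varphi=(\varphi_1,\dots,\varphi_d)$ be analytic on $J$, with linearly independent components. For large $N$ there are at least $cN^d$ disjoint closed intervals $J'\subset J$, each of positive length at most $CN^{-d}$, with the following properties.

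1) Each endpoint of $J'$ is a zero of $u\cdot\varphi$ for some $u\in\mathbb Z^d$ with odd entries and $|u|_\infty\le\lambda N$.
2) If $\beta\in J'$, $u\in\mathbb Z^d$, $0<|u|_\infty\le N$ and $|u\cdot\varphi(\beta)|\le N^{3/2-d}$, then $|u\cdot\varphi'(\beta)|>1$.

*Proof:* Apply Theorem 3.3 to $f_i=\varphi_i/\varphi_d$, $i<d$, on an open interval in $J$ where $\varphi_d\neq0$. Let $B$ be the resulting subinterval. Denote by $\mathcal B(\delta_1,\delta_2,M)$ the set of $\beta\in B$ at which some nonzero $u\in\mathbb Z^d$ satisfies

$$|u\cdot\varphi|\le\delta_1,\qquad|u\cdot\varphi'|\le\delta_2,\qquad|u|_\infty\le M.$$

Dividing by $\varphi_d$ changes the first two bounds only by constant factors when $\delta_1\le1\le\delta_2$. For small $\delta_1$ it also shows that $(u_1,\dots,u_{d-1})\ne0$. So, with new constants $C$ and $\theta$,

$$|\mathcal B(\delta_1,\delta_2,M)|\le C(\delta_1\delta_2M^{d-2})^\theta\qquad\text{for }\delta_2,M\ge1. \tag{12}$$

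Let $C_1\ge1$ bound $\sum_i|\varphi_i'|$. By (12) we can fix $\kappa_1>0$ so that $\mathcal B(\kappa_1M^{1-d},C_1M,M)$ has measure at most $|B|/10$ for all $M\geq 1$. For $\beta\in B$ outside this set, the convex body

$$\mathcal K=\{u\in\mathbb R^d:|u|_\infty\le M,\ |u\cdot\varphi(\beta)|\le\kappa_1M^{1-d}\}$$

contains no nonzero integer point. Its volume is bounded below independently of $M$ and $\beta$. By Minkowski's second theorem, $C_2\mathcal K$ contains $d$ independent integer vectors, for some constant $C_2$. Hence $\mathbb Z^d+\frac d2C_2\mathcal K=\mathbb R^d$. Applying this to $(\frac12,\dots,\frac12)$ and doubling, we find a vector $u\in dC_2\mathcal K$ with odd entries. With $M=\lambda N/(dC_2)$ it satisfies

$$|u|_\infty\le\lambda N,\qquad|u\cdot\varphi(\beta)|\le C_3N^{1-d}.$$

Next fix $\kappa_2>0$ so that $\mathcal B(C_3N^{1-d},\kappa_2N,N)$ has measure at most $|B|/10$ for large $N$. Call $\beta\in B$ *good* if it avoids both exceptional sets. At a good point the vector $u$ has $|u\cdot\varphi'|>\kappa_2N$, while $|u\cdot\varphi''|\le CN$ everywhere. So for large $N$, the function $u\cdot\varphi$ has a zero within $s_N=2C_3\kappa_2^{-1}N^{-d}$ of $\beta$.

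By (12), the set $\mathcal B(2N^{3/2-d},2,N)$ has measure $O(N^{-\theta/2})$. Consider the points $\beta$ outside it for which $\beta$ and $\beta+3s_N$ are both good. For large $N$ they form a set of measure at least $|B|/2$.

For each such $\beta$, the two zeros just found bound an interval $J'\subset[\beta-s_N,\beta+4s_N]$ of length at least $s_N$. Part 1 holds by construction. For $|u|_\infty\le N$, both $u\cdot\varphi$ and $u\cdot\varphi'$ change by $O(N^{1-d})$ on $[\beta-s_N,\beta+4s_N]$, which gives part 2. A maximal $6s_N$-separated set of such $\beta$ has at least $|B|/(24s_N)$ elements, and its intervals are disjoint. □

*Proof of Theorem 5.5:* If $4h$ divides $N$, place $N/(4h)$ decoders at each contact point. By (3), $V_N=V$ near $J$, and $V$ is analytic there.

Now let $N=2hN_0$ with $N_0$ odd and large. Put $\varphi_i=\alpha_i-\alpha_0$ for $i\ne0$. These $d$ functions are independent by Lemma 5.6. If $u\in\mathbb Z^{\mathbb F_m}$ has sum zero, then $u\cdot\alpha=\sum_{i\ne0}u_i\varphi_i$. Since $d$ is odd, a vector in $\mathbb Z^d$ with odd entries extends to a vector in $\mathbb Z^{\mathbb F_m}$ with odd entries and sum zero. Apply Lemma 5.7 with $\lambda=1/(2hd)$, so that the extended vectors have $|u|_\infty\le N_0$. Let $J'$ be one of the intervals obtained.

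By (11), at each endpoint of $J'$ some apportionment has zero imbalance. So $E_N=0$ at both endpoints. The imbalance of either apportionment is at most $CN^{-d}$ throughout $J'$, and therefore $E_N\le CN^{-2d}$ on $J'$.

Let $n$ be any apportionment active at a point of $J'$. At that point $|e_n|\le CN^{-d}$, so $n$ is balanced by (9). By (10), its nonzero vector $u^0$ satisfies $|u^0\cdot\alpha|\le CN^{1-d}\le N^{3/2-d}$. Part 2 of Lemma 5.7 gives $|u^0\cdot\alpha'|>1$, and hence $|e_n'|\ge1/(2N)$. Since $d\ge3$, inequality (8) yields

$$\mathcal E_n''\ge cN^{-2}-CN^{-d}\ge\tfrac c2N^{-2}.$$

If the interior of $J'$ contained no first order transition, Lemma 5.2 would make $E_N$ strictly convex on $J'$. This is impossible for a nonnegative function that vanishes at both endpoints. So each of the $cN^d$ intervals contains a first order transition, and $V_N=V$ at its endpoints. □

## VI. Consequences of the Transitions

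### A. Annealing and Optimality

On a regular interval and for large $N$, Theorem 4.3 shows that every global maximizer is nondegenerate. The Hessian of the Lagrangian used in [1] is therefore nonsingular there. None of the transitions in Theorems 5.3 and 5.5 is a bifurcation of the optimal branch, and a search for singular Hessians along that branch will not find them. The loss from missing them need not vanish as $N$ grows.

*Corollary 6.1:* Under the hypotheses of Theorem 5.3 there is a $\delta_*>0$, independent of $N$, with the following property for large $N$. A global maximizer at $\beta_1\in J$ continues as a nondegenerate local maximum for all $\beta\in J$ with $|\beta-\beta_1|\le\delta_*$. Its value falls below the global maximum by at least

$$c(\beta-\beta_1)^2-C/N^2.$$

*Proof:* Let $n$ be active at $\beta_1$. Since $w'\neq0$, for small $\delta_*$ we have

$$c|\beta-\beta_1|-C/N\le|e_n(\beta)|\le C|\beta-\beta_1|+C/N.$$

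The upper bound keeps $(n/N,\beta)$ in $\Omega$. The lower bound and $E_N\le C/N^2$ give the estimate for $\mathcal E_n-E_N$. □

So even if continuation is started at the global optimum, it loses optimality within a distance $O(1/N)$. At a fixed small distance its loss is bounded below independently of $N$.

### B. Concavity of the Information Distortion Curve

The curve in question is $R_H(I_0)=\max\{H(T|Y):I(X;T)\ge I_0\}$.

*Corollary 6.2:* Let $J$ be regular and $N$ large. Each first order transition in $J$ determines an open interval of $I_0$ on which $R_H$ lies strictly below its chord. Different transitions determine disjoint intervals. There are thus at least $cN$ such intervals in Theorem 5.3, and at least $cN^d$ in part 2 of Theorem 5.5.

*Proof:* For every $I_0$ we have $R_H(I_0)+\beta I_0\le\max_qF(q,\beta)$. Equality holds exactly when some maximizer has $I(X;T)=I_0$. By Theorem 4.3 the maximizers give finitely many values of $I(X;T)$, and at a first order transition they give at least two. Between two consecutive values the inequality is strict, and it is an equality at both ends. These values lie in the subdifferential of the convex function $V_N$ at $\beta$, so the open intervals for different $\beta$ are disjoint. □

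## VII. Conclusions

For a fixed source, the number of phase transitions of the optimal Information Distortion clustering is at most polynomial in $N$, and no bound on the degree holds for all sources. The subgroup chains of $S_N$ do not control this number. On regular intervals and for large $N$, the transitions come from approximating the Information Bottleneck solution by whole classes. A symmetry of the data can make this approximation depend sharply on the residue class of $N$.

Two questions remain. Our linear upper bound holds only on simple intervals where $w'\neq0$. Extending it to the whole $\beta$ axis for generic sources would require an analysis near the bifurcations of the Information Bottleneck itself. We also do not know the largest exponent possible for given alphabet sizes. Theorem 5.5 gives about $\frac12\sqrt K$ along a sequence of alphabets, while the exponent in Theorem 5.1 is not explicit.

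## References

[1] A. E. Parker, A. G. Dimitrov, and T. Gedeon, "Symmetry breaking in soft clustering decoding of neural codes," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[2] A. G. Dimitrov and J. P. Miller, "Neural coding and decoding: communication channels and quantization," *Network: Computation in Neural Systems*, vol. 12, pp. 441–472, 2001.

[3] N. Tishby, F. C. Pereira, and W. Bialek, "The information bottleneck method," in *Proc. 37th Allerton Conference*, 1999.

[4] A. E. Parker and T. Gedeon, "Bifurcation structure of a class of $S_N$-invariant constrained optimization problems," *J. Dynam. Differential Equations*, vol. 16, pp. 629–678, 2004.

[5] T. Gedeon, A. E. Parker, and A. G. Dimitrov, "The mathematical structure of information bottleneck methods," *Entropy*, vol. 14, pp. 456–479, 2012.

[6] A. E. Parker and A. G. Dimitrov, "Symmetry-breaking bifurcations of the information bottleneck and related problems," *Entropy*, vol. 24, 2022.

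[7] T. Wu and I. Fischer, "Phase transitions for the information bottleneck in representation learning," in *Proc. ICLR*, 2020.

[8] S. Agmon, "The information bottleneck's ordinary differential equation: first-order root-tracking for the IB," arXiv:2306.09790, 2023.

[9] H. S. Witsenhausen and A. D. Wyner, "A conditional entropy bound for a pair of discrete random variables," *IEEE Trans. Inf. Theory*, vol. 21, pp. 493–501, 1975.

[10] E. Benger, S. Asoodeh, and J. Chen, "The cardinality bound on the information bottleneck representations is tight," arXiv:2305.07000, 2023.

[11] D. Tang and J. Chen, "On the cardinality of optimal representations in the binary-source information bottleneck," arXiv:2610.06627, 2026.

[12] K. Rose, "Deterministic annealing for clustering, compression, classification, regression, and related optimization problems," *Proc. IEEE*, vol. 86, pp. 2210–2239, 1998.

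[13] N. Slonim and Y. Weiss, "Maximum likelihood and the information bottleneck," in *Advances in Neural Information Processing Systems*, vol. 15, 2002.

[14] B. G. Lindsay, "The geometry of mixture likelihoods: a general theory," *Ann. Statist.*, vol. 11, pp. 86–94, 1983.

[15] R. M. Starr, "Quasi-equilibria in markets with non-convex preferences," *Econometrica*, vol. 37, pp. 25–38, 1969.

[16] G. Puglisi and L. Truskinovsky, "Mechanics of a discrete chain with bi-stable elements," *J. Mech. Phys. Solids*, vol. 48, pp. 1–27, 2000.

[17] V. Timofte, "On the positivity of symmetric polynomial functions. Part I: General results," *J. Math. Anal. Appl.*, vol. 284, pp. 174–190, 2003.

[18] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, vol. 17, pp. 533–540, 1965.

[19] L. van den Dries and C. Miller, "On the real exponential field with restricted analytic functions," *Israel J. Math.*, vol. 85, pp. 19–56, 1994.

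[20] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[21] V. Bernik, D. Kleinbock, and G. A. Margulis, "Khintchine-type theorems on manifolds: the convergence case for standard and multiplicative versions," *Int. Math. Res. Not.*, no. 9, pp. 453–486, 2001; arXiv:math/0210298.

[22] V. Beresnevich, V. Bernik, D. Kleinbock, and G. A. Margulis, "Metric Diophantine approximation: the Khintchine–Groshev theorem for nondegenerate manifolds," *Moscow Math. J.*, vol. 2, pp. 203–225, 2002.
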